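# Differentially Private Coordinate Descent with Optimal Utility from a Dimension-Free Number of Partial Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent (CD) is attractive in high dimensions because a step needs only a few partial derivatives. The private methods DP-CD and DP-SkGD lose much of this advantage: each step reads all $n$ samples, and the total cost grows with the dimension $d$ and with the smoothness constants. We propose DP-ProbeCD, which evaluates on average at most one partial derivative of one sample's loss per step. Under the same block-wise Lipschitz condition, it matches or improves every utility bound of DP-SkGD using $O((n\epsilon)^{2+\eta})$ partial derivatives, for any fixed $\eta>0$ and any $d$. It needs no smoothness and allows non-separable regularizers. Its utility is minimax optimal up to a constant among algorithms with the same Kullback–Leibler privacy guarantee, even when blocks overlap. For blocks of bounded size the cost drops to $O(n^2\epsilon^2/\log(1/\delta))$, which in high dimensions is necessary even without privacy.

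## 1 Introduction

Coordinate descent replaces an expensive gradient step by many cheap ones, and it is a standard tool for problems with many variables (Nesterov, 2012). When the data are sensitive, the trained model should also be differentially private (DP). The usual formulation of this requirement is private empirical risk minimization (ERM) (Bassily et al., 2014).

Mangold et al. (2022) designed DP-CD, which perturbs one uniformly chosen coordinate of the gradient. Maranjyan, Sadiev and Richtárik (2024) extended it to arbitrary random blocks with DP-SkGD. Their main theorem bounds the excess risk of smooth objectives in terms of block-wise Lipschitz constants. It does not determine the best utility that these constants allow, and it leaves composite problems open. The method is also costly. On a balanced problem it evaluates about $n^2\sqrt d$ partial derivatives, whether it samples single coordinates or full gradients.

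In this work we determine the optimal utility and attain it at a cost that does not grow with $d$. The obstacle is that a gradient of bounded norm may put all its mass on one coordinate. Clipping such an entry causes bias, and Gaussian noise large enough to hide it ruins the utility. A random rotation would flatten the gradient, but it requires reading all of it. We instead use discrete noise that is occasionally large, and we release a very large entry only when a second draw confirms it.

## 2 Problem Formulation and Contributions

Given a dataset $D=(\zeta_1,\dots,\zeta_n)\in\mathcal X^n$, we consider

$$
w^\star\in\arg\min_{w\in\mathbb R^d}\{F(w):=f(w)+\psi(w)\},\qquad f(w):=\frac1n\sum_{i=1}^n\ell(w;\zeta_i),
$$

where $\psi$ does not depend on the data. We write $F^\star=F(w^\star)$. A *query* returns one number $\partial_j\ell(w;\zeta_i)$, and we measure cost in queries. One pass over the per-sample gradients costs $nd$ queries.

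### 2.1 Summary of Contributions

- In Section 4 we introduce DP-ProbeCD, and in Section 4.1 we show that its whole trajectory is private.
- In Section 4.2 we bound its utility and cost. The result implies both bounds of Maranjyan et al. (2024) for every sampling, with a dimension-free number of queries. It also removes their smoothness assumption and the hidden logarithm in their strongly convex rate, and it covers non-separable $\psi$.
- In Section 4.3 we prove lower bounds on utility and on cost, expressed through the same function as the upper bound.
- In Section 4.4 we compare with earlier methods. For $n\le d\ll n^2$, the cost is polynomially smaller than that of the best published gradient methods known to us for nonsmooth losses.

## 3 Preliminaries and Assumptions

### 3.1 Norms and Blocks

Let $\mathcal U$ be a family of nonempty subsets covering $[d]$, such as the range of a proper, nonvacuous sampling. The blocks may overlap. Let $\tau=\max_{U\in\mathcal U}|U|$.

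Distances are measured by $\|w\|_{\mathbf W}^2=\sum_jW_jw_j^2$, where the positive diagonal matrix $\mathbf W$ is chosen by the user. The Euclidean norm is $\|\cdot\|$.

### 3.2 Assumptions

**Assumption 3.1 (Convexity).** Each $\ell(\cdot;\zeta)$ is convex, and $\nabla\ell$ denotes its gradient or a fixed choice of subgradient. The function $\psi$ is proper, closed and convex. The starting point $w^0$ minimizes $\psi$, and $F$ has a minimizer.

**Assumption 3.2 (Component Lipschitzness).** There are constants $L_U>0$ such that $\sum_{j\in U}(\partial_j\ell(w;\zeta))^2\le L_U^2$ for all $U\in\mathcal U$, $w\in\operatorname{dom}\psi$ and $\zeta\in\mathcal X$.

Maranjyan et al. (2024) take $\psi=0$ and derive this gradient bound from their Lipschitz assumption. A Lipschitz function on all of $\mathbb R^d$ cannot be strongly convex, so the strongly convex case needs a constraint or a regularizer.

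The substitution $w\mapsto\mathbf W^{1/2}w$ only rescales each query. **From now on we work in these variables.** The norm is then Euclidean, and all gradients lie in the convex set

$$
\mathcal G=\Big\{g:\ \sum_{j\in U}W_jg_j^2\le L_U^2\ \text{ for all }U\in\mathcal U\Big\}.
$$

### 3.3 Differential Privacy

Datasets $D\sim D'$ are neighbors if they differ in at most one sample. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^\epsilon\Pr(\mathcal A(D')\in E)+\delta$ for all $D\sim D'$ and all events $E$.

We call $\mathcal A$ *$\rho$-KL-private* if $\mathrm{KL}(\mathcal A(D)\|\mathcal A(D'))\le\rho$ for all $D\sim D'$. This is Rényi DP of order one. DP-CD and DP-SkGD satisfy it with $\rho=\epsilon^2/(6\log(1/\delta))$.

### 3.4 The Error Profile

For $N\ge0$, with $p$ ranging over probability vectors on $[d]$, define

$$
\Phi(N)=\min_p\max_{g\in\mathcal G}\sum_{j}\frac{g_j^2}{1+Np_j},\qquad \Phi_g(N)=\min_p\sum_j\frac{g_j^2}{1+Np_j}.\tag{1}
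$$

One can read $\Phi(N)$ as the squared error left after dividing $N$ noisy measurements among the coordinates. It is the value of a convex program that does not involve the data. Put $G=\max_{g\in\mathcal G}\|g\|$ and $\Lambda=\max_{g\in\mathcal G}\|g\|_1$.

**Lemma 3.3 (Proof in Appendix A).**

1. $\Phi(N)=\max_{g\in\mathcal G}\Phi_g(N)$.
2. $G^2/(1+N)\le\Phi(N)\le G^2$, and $\Phi(N)/s\le\Phi(sN)\le\Phi(N)$ for $s\ge1$.
3. $\Lambda^2/(N+d)\le\Phi(N)\le\Lambda^2/N$.
4. Let $S$ be a random element of $\mathcal U$ with $P_j=\Pr(j\in S)>0$ for all $j$. If $W_j=M_j/P_j$ with $M_j>0$, then $\Lambda^2\le\Sigma_S^2:=\mathbb E\big[L_S^2\sum_{j\in S}(P_jM_j)^{-1}\big]$.

Part 1 is the hardest-rectangle principle of Donoho et al. (1990). The quantity $\Sigma_S$ is the one that governs the utility of DP-SkGD.

## 4 Differentially Private Probing Coordinate Descent

Fix $0<\epsilon\le1$ and $0<\delta<1/3$. The method takes an integer $J\ge1$ and a number $N$ with

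$$
0<N\le N_\star:=\frac{n^2\epsilon^2}{400\log(1/\delta)}.
$$

Write $\Phi=\Phi(N)$, $H=\sqrt{8N\Phi}$ and $B=\sqrt{\min\{\tau,N\}}$.

**Sampling.** Let $\hat p$ attain $\Phi(N)$ in (1), and let $A=\{j:\hat p_j\ge1/N\}$. If $A$ is empty, the method returns $w^0$ and makes no queries. Otherwise $N\ge1$, and with $c_j=\max_{g\in\mathcal G}|g_j|$ we set

$$
p_j=\frac{\hat p_j}{2\sum_{l\in A}\hat p_l}+\frac{c_j}{2\sum_{l\in A}c_l},\qquad j\in A.
$$

**Lemma 4.1 (Proof in Appendix A).** Every $g\in\mathcal G$ satisfies $\sum_{j\notin A}g_j^2\le2\Phi$. For $j\in A$, put $x_j=g_j/(Hp_j)$. Then

$$
p_j\ge\frac1{2N},\qquad |x_j|\le B,\qquad \sum_{j\in A}p_jx_j^2\le1 .
$$

**Noise.** We say that the blocks are *small* if $12\tau\log(1/\delta)\le n\epsilon$. Let $h=1$ in that case and $h=\log(1/\delta)$ otherwise. Define

$$
b=\max\{2,B^{1/J}\},\qquad a=bh,\qquad K=\lceil aN\rceil,
$$

$$
y_r=2\sqrt h\,b^r,\qquad \mathcal Y=\{\pm y_1,\dots,\pm y_J\},\qquad \nu(y)=a/y^2 .
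$$

The total mass of $\nu$ on $\mathcal Y$ is at most $b/(2(b^2-1))\le1/3$.

**Probes.** For $|x|\le B$, let $y(x)$ be the element of $\mathcal Y$ that has the sign of $x$ and the smallest modulus not below $|x|$. Set $y(0)=y_1$. The routine $\mathrm{Probe}(w,j)$ draws $i\in[n]$ uniformly and computes $x=\partial_j\ell(w;\zeta_i)/(Hp_j)$. It returns $y(x)$ with probability $x/y(x)$, and $0$ otherwise.

**Confirmation.** Let $m_j=\lceil9bNp_j\rceil$. A value $y\in\mathcal Y$ is *rare at $j$* if the blocks are not small and $m_j\nu(y)\le1$.

> **Algorithm 1: DP-ProbeCD**
>
> **Input:** $w^0$, $N$, $J$, and data-independent step sizes $\gamma_k$.
>
> For $k=0,\dots,K-1$:
> 1. Draw $j\sim p$ and toss a fair coin.
> 2. On heads, set $Y=y$ with probability $\nu(y)$ for $y\in\mathcal Y$, and $Y=0$ otherwise.
> 3. On tails, set $Y=\mathrm{Probe}(w^k,j)$. If $Y$ is rare at $j$, make $m_j$ further independent calls to $\mathrm{Probe}(w^k,j)$, and reset $Y=0$ if none of them returns the same value.
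> 4. Set $v^k=2HYe_j$ and $w^{k+1}=\operatorname{prox}_{\gamma_k\psi}(w^k-\gamma_kv^k)$.

When $\psi=0$, a step changes at most one coordinate. The choice $\nu(y)\propto y^{-2}$ makes an entry $x$ cost $O(x^2/(an^2))$ in $\chi^2$-divergence at every scale, as it would under full-batch Gaussian noise. Confirmation keeps the likelihood ratio bounded at the scales where $\nu$ has little mass.

Rounding to geometric levels comes from gradient compression (Horváth et al., 2022). Hiding a report among data-independent ones is the privacy blanket idea (Balle et al., 2019). Confirmation is related to thresholding in private histograms (Cormode and Bharadwaj, 2022).

### 4.1 Privacy Guarantees

**Theorem 4.2 (Proof in Appendix B).** Under Assumptions 3.1 and 3.2, the sequence $(w^0,\dots,w^K)$ is $(\epsilon,\delta)$-DP. It is also $(18N/n^2)$-KL-private.

The sampled indices $i$ and the number of probes are internal to the curator and are not released.

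### 4.2 Utility Guarantees

**Theorem 4.3 (Proof in Appendix C).** Let Assumptions 3.1 and 3.2 hold. Algorithm 1 makes at most $\frac32bhN$ queries in expectation and has the following utility.

- **Convex Case.** Suppose $\|w^0-w^\star\|\le R$. Take $\gamma_k=R/(K\sqrt{65J\Phi})$ and $w_{\rm priv}=\frac1K\sum_{k=1}^Kw^k$. Then
$$
\mathbb E[F(w_{\rm priv})-F^\star]\le37R\sqrt{J\,\Phi(N)} .
$$
- **Strongly Convex Case.** Suppose $F$ is $\mu$-strongly convex. Take $\gamma_k=8/(\mu(k+1))$, and let $w_{\rm priv}$ be the average of $w^1,\dots,w^K$ in which $w^k$ has weight proportional to $k+3$. Then
$$
\mathbb E[F(w_{\rm priv})-F^\star]\le9000\,\frac{J\,\Phi(N)}{\mu}.
$$

Table 1 shows three choices of $J$. None of the costs depends on $d$.

**Table 1.** Guarantees for $N=N_\star$ and $\eta\in(0,1]$, up to universal constants.

| Blocks | $J$ | Convex | Strongly convex | Queries |
|---|---|---|---|---|
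| small, $\tau=O(1)$ | $1$ | $R\sqrt\Phi$ | $\Phi/\mu$ | $n^2\epsilon^2/\log(1/\delta)$ |
| arbitrary | $\lceil1/\eta\rceil$ | $R\sqrt{\Phi/\eta}$ | $\Phi/(\eta\mu)$ | $(n\epsilon)^{2+\eta}$ |
| arbitrary | $\lceil\log_2(2B)\rceil$ | $R\sqrt{\Phi\log(2B)}$ | $\Phi\log(2B)/\mu$ | $n^2\epsilon^2$ |

#### 4.2.1 Special Cases

Take $\mathbf W=\mathbf I$.

- **Partition into blocks.** Here $\Lambda=\sum_UL_U\sqrt{|U|}$, and $\Phi(N)=\Theta(\Lambda^2/N)$ for $N\ge d$.
- **Single coordinates.** Here $\tau=1$ and $\Lambda=\sum_jL_j$. The first row of Table 1 applies once $n\epsilon\ge12\log(1/\delta)$.
- **One full block.** This is the usual class of $L$-Lipschitz losses. We have $\Phi(N)=L^2d/(d+N)$, which gives the classical rate $LR\sqrt{d\log(1/\delta)}/(n\epsilon)$. Single coordinates with $L_j=L/\sqrt d$ have the same profile.

### 4.3 Lower Bounds

**Theorem 4.4 (Proof in Appendix D).** There are universal constants $c,C>0$ such that the following holds for all $\mathcal U$, $(L_U)$ and $\mathbf W$. Consider either of two classes of algorithms.

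- **(a) Privacy.** Let $n\ge100$, $0<\rho\le1/4$ and $Q=n^2\rho$. The algorithm is $\rho$-KL-private, or it is $(\epsilon,\delta)$-DP with $5\epsilon^2\le\rho$ and $\delta\le\min\{\epsilon^2,1/(50n)\}$. Its cost is unrestricted.
- **(b) Cost.** Let $Q>0$ satisfy $\Phi(Q)\ge CG^2/n$. The algorithm accesses the data through at most $Q$ queries in expectation. It need not be private.

For every $R>0$ there is a problem satisfying Assumptions 3.1 and 3.2, with $\|w^0-w^\star\|\le R$ for all datasets, such that every algorithm in the class has expected error at least $cR\sqrt{\Phi(Q)}$ on some dataset. For every $\mu>0$ there is likewise a $\mu$-strongly convex problem with expected error at least $c\,\Phi(Q)/\mu$.

Fix $J$ and take $N=N_\star$. By part (a) and Lemma 3.3(2), our utility is optimal up to a constant among all algorithms with the KL guarantee of DP-SkGD. Among all $(\epsilon,\delta)$-DP algorithms in the stated range, it is optimal up to $O(\sqrt{\log(1/\delta)})$ in the convex case and $O(\log(1/\delta))$ in the strongly convex case.

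To interpret part (b), take $\Phi(N)=L^2d/(d+N)$, and let $n$ and $N_\star/d$ exceed a large constant. Then reaching error $O(R\sqrt{\Phi(N_\star)})$ takes $\Omega(\min\{N_\star,nd\})$ queries. For $d\ge N_\star/n$, the first row of Table 1 is therefore optimal in utility and cost simultaneously, and privacy adds only a constant factor to the cost.

### 4.4 Comparison

#### 4.4.1 Comparison with DP-SkGD and DP-CD

Take any proper sampling $S$ with $\mathbf P=\mathrm{Diag}(P_j)$, any positive diagonal $\mathbf M$, and $\mathbf W=\mathbf M\mathbf P^{-1}$. Lemma 3.3 gives $\Phi(N_\star)\le\Sigma_S^2/N_\star$. For fixed $J$, in the original variables, Theorem 4.3 yields

$$
O\!\left(\frac{\Sigma_S\|w^0-w^\star\|_{\mathbf M\mathbf P^{-1}}\sqrt{\log(1/\delta)}}{n\epsilon}\right)
\quad\text{and}\quad
O\!\left(\frac1\mu\max_j\frac{M_j}{P_j}\cdot\frac{\Sigma_S^2\log(1/\delta)}{n^2\epsilon^2}\right).
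$$

The second bound uses that Euclidean modulus $\mu$ implies modulus $\mu/\max_jW_j$ for $\|\cdot\|_{\mathbf W}$. These are the two bounds of Maranjyan et al. (2024), with $O$ in place of their $\widetilde O$. The matrix $\mathbf M$ no longer has to be a smoothness matrix.

The utility can be much better than theirs. Take single coordinates, $\mathbf M=\mathbf I$ and $L_j=1/j$. For every sampling, some $w^\star$ at Euclidean distance $R$ makes $\Sigma_S\|w^0-w^\star\|_{\mathbf P^{-1}}\ge R\sqrt d$. With $\mathbf W=\mathbf I$ we have $R\Lambda\le R(1+\log d)$ instead. For single coordinates, Asi et al. (2021a) already obtained the dependence on $\sum_jL_j$ from above and below, up to logarithms, using full gradients. Our bounds allow overlapping blocks and lose no logarithm of $d$.

#### 4.4.2 Comparison with Other Private Methods

**Table 2.** Queries used to reach error $\widetilde O(LR\sqrt d/n)$ for $L$-Lipschitz convex losses, with $\epsilon=\Theta(1)$ and $n\le d\ll n^2$. Logarithms are omitted, and a gradient counts as $d$ queries. Rows marked † quote results for the population risk, whose optimal rate has the same order in this range.

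| Method | Queries |
|---|---|
| DP-SGD (Bassily et al., 2014) | $n^2d$ |
| DP-SkGD, for $M$-smooth $f$ | $(MR/L)\,n^2\sqrt d$ |
| Asi et al. (2021b)† | $n^2\sqrt d$ |
| Kulkarni et al. (2021)† | $n^{3/2}d^{7/8}$ |
| Carmon et al. (2023)† | $n^{4/3}d$ |
| Any method that makes a full pass | at least $nd$ |
| **DP-ProbeCD** | $n^2$ |

Menart and Nikolov (2025) show that privatizing minibatches of full gradients has a dimension-dependent overhead on nonsmooth problems.

The closest result is that of Gopi et al. (2022), who attain the Euclidean rate with $O(N_\star\log^2(nd/\delta))$ *function values* and prove a query lower bound for the population risk. Their oracle is stronger than ours. Two values approximate the derivative in any direction, whereas a query here gives it along one axis.

For mean estimation, Chen et al. (2023) obtain dimension-free communication by sampling coordinates. For Euclidean data they first compute a Kashin representation of each whole vector. Xiao et al. (2023) note that, with Gaussian noise, sampling coordinates gives no extra privacy amplification without an $\ell_\infty$ bound. Our noise and confirmation step remove the need to flatten the vectors.

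## 5 Conclusion and Future Work

The function $\Phi$ determines the optimal KL-private utility for every family of blocks. A method that reads one partial derivative at a time attains this utility at a dimension-free cost.

Three questions remain open. For large blocks, the last row of Table 1 loses $\sqrt{\log(2B)}$ in convex utility and $\log(1/\delta)$ in cost, and we do not know whether either loss is necessary. For $d\ll N_\star/n$ our method reads more than one pass, and we do not claim that its cost is optimal there. Finally, our bounds do not give the exact dependence on $\delta$ among all $(\epsilon,\delta)$-DP algorithms.

---

## A Lemmas on the Error Profile and Sampling

**Proof of Lemma 3.3.**

1. The vectors $(g_j^2)_j$ with $g\in\mathcal G$ form a compact polytope. The sum in (1) is linear in this vector, and convex and continuous in $p$. The minimax theorem applies.
2. Compare denominators using $1\le1+Np_j\le1+N$ and $1+Np_j\le1+sNp_j\le s(1+Np_j)$.
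3. Since $\sum_j(1+Np_j)=d+N$, Cauchy–Schwarz gives $\Phi_g(N)\ge\|g\|_1^2/(d+N)$. The choice $p_j\propto|g_j|$ gives $\Phi_g(N)\le\|g\|_1^2/N$. Now use part 1.
4. For $g\in\mathcal G$, Cauchy–Schwarz and Jensen give
$$
\|g\|_1=\mathbb E\sum_{j\in S}\frac{|g_j|}{P_j}\le\mathbb E\Big[L_S\Big(\sum_{j\in S}\frac1{W_jP_j^2}\Big)^{1/2}\Big]\le\Sigma_S.\qquad\square
$$

**Proof of Lemma 4.1.** Outside $A$ we have $1+N\hat p_j<2$, which gives the first claim. On $A$ we have $1+N\hat p_j\le2N\hat p_j$, so

$$
\sum_{j\in A}g_j^2/\hat p_j\le2N\Phi=H^2/4\qquad\text{for all }g\in\mathcal G.\tag{2}
$$

Since $p_j\ge\hat p_j/2\ge1/(2N)$, this gives $\sum_{j\in A}p_jx_j^2\le1/2$, and hence $x_j^2\le N$.

For $j\in U$ we have $W_jc_j^2\le L_U^2$, so $(c_j/\sqrt\tau)_j\in\mathcal G$. Applying (2) to this vector and using Cauchy–Schwarz gives $\sum_{l\in A}c_l\le H\sqrt\tau/2$. Therefore $p_j\ge c_j/(H\sqrt\tau)$ and $|x_j|\le\sqrt\tau$. $\square$

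## B Privacy Analysis

We use two results of Mironov (2017, Propositions 1 and 3). Bounds on the Rényi divergence $D_\lambda$ add under adaptive composition. Moreover, if $D_\lambda(\mathcal A(D)\|\mathcal A(D'))\le\epsilon'$ for all $D\sim D'$, then $\mathcal A$ is $(\epsilon'+\log(1/\delta)/(\lambda-1),\delta)$-DP.

Assume $A\ne\emptyset$, since otherwise the output ignores the data. Fix the iterate $w$ and the coordinate $j$. Put $x_{ij}=\partial_j\ell(w;\zeta_i)/(Hp_j)$. A probe returns $y\in\mathcal Y$ with probability

$$
q_y=\frac1n\sum_{i:\,y(x_{ij})=y}\frac{x_{ij}}y .
$$

The conditional law $\pi_j$ of $Y$ therefore satisfies

$$
\pi_j(y)=\frac{\nu(y)+\phi_y(q_y)}2\quad(y\in\mathcal Y),\qquad \pi_j(0)\ge\frac13,\tag{3}
$$

where $\phi_y(q)=q(1-(1-q)^{m_j})$ if $y$ is rare at $j$, and $\phi_y(q)=q$ otherwise.

**Lemma B.1.** On $[0,1]$ we have $0\le\phi_y'\le2$. If the blocks are not small, then also

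$$
\frac{\phi_y'(q)}{\nu(y)+\phi_y(q)}\le\sqrt{\frac{m_j}{\nu(y)}}=|y|\sqrt{\frac{m_j}a}.
$$

*Proof.* Suppose $y$ is not rare, so that $\phi_y'=1$. If the blocks are not small, then $m_j\nu(y)>1$, and the ratio is at most $1/\nu(y)\le\sqrt{m_j/\nu(y)}$.

Suppose $y$ is rare. Let $X\sim\mathrm{Binomial}(m_j,q)$ and $s=\Pr(X\ge1)$. Then $\phi_y=qs$ and $\phi_y'=s+\Pr(X=1)\in[0,2s]$. Since $s\le m_jq$, we have $s^2\le m_j\phi_y$. Divide $\phi_y'\le2\sqrt{m_j\phi_y}$ by $\nu(y)+\phi_y\ge2\sqrt{\nu(y)\phi_y}$. The case $q=0$ is immediate. $\square$

**Lemma B.2.** Let $\lambda=3\log(1/\delta)/\epsilon$. Let $\pi$ and $\tilde\pi$ be the laws of $(j,Y)$ at the same point $w$ on neighboring datasets. Then $|\log(\pi/\tilde\pi)|\le1/\lambda$ and $\chi^2(\pi\|\tilde\pi)\le12/(an^2)$.

*Proof.* Let $x_j$ and $\tilde x_j$ be the normalized entries of the two differing samples. Put $\Delta_j=(|x_j|+|\tilde x_j|)/n$. The formula for $q_y$ and Lemma 4.1 give

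$$
\sum_y|y|\,|q_y-\tilde q_y|\le\Delta_j,\qquad \sum_jp_j\Delta_j^2\le\frac4{n^2},\qquad \Delta_j\le\frac2n\min\{B,p_j^{-1/2}\}.
$$

By (3) and Lemma B.1, $|\pi_j(y)-\tilde\pi_j(y)|\le|q_y-\tilde q_y|$ for $y\in\mathcal Y$. Summing over $y$ gives $|\pi_j(0)-\tilde\pi_j(0)|\le\Delta_j/y_1$. Hence

$$
\chi^2(\pi_j\|\tilde\pi_j)\le\sum_y\frac{2y^2}{a}(q_y-\tilde q_y)^2+\frac{3\Delta_j^2}{y_1^2}\le\frac{3\Delta_j^2}a .
$$

Averaging over $j\sim p$ proves the $\chi^2$ bound.

We now bound the absolute log-ratio at $y\in\mathcal Y$. Suppose first that the blocks are not small. Since $bNp_j\ge1$, we have $m_j\le10bNp_j$. Lemma B.1 bounds the log-ratio by

$$
\Delta_j\sqrt{m_j/a}\le\frac2n\sqrt{\frac{10N}h}\le\frac{\sqrt{10}\,\epsilon}{10\log(1/\delta)}\le\frac1\lambda .
$$

Suppose next that the blocks are small, so that $h=1$ and $a=b$. Within $\mathcal Y$, only $y(x_j)$ and $y(\tilde x_j)$ can change probability, and both have modulus at most $2bB$. The log-ratio is at most

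$$
|q_y-\tilde q_y|\,y^2/b\le2B\Delta_j\le4B^2/n\le4\tau/n\le1/\lambda .
$$

At $Y=0$ the log-ratio is at most $3\Delta_j/y_1\le3B/(2n\sqrt h)$. Since $1\le B\le\sqrt N$, this is below the bound just obtained in either case. $\square$

### B.1 Proof of Theorem 4.2

Note that $\lambda\ge3$. For $0<t\le e^{1/\lambda}$, Taylor's theorem gives

$$
t^\lambda\le1+\lambda(t-1)+\tfrac e2\lambda(\lambda-1)(t-1)^2 .
$$

Take $t=\pi/\tilde\pi$ and integrate against $\tilde\pi$. This gives $D_\lambda(\pi\|\tilde\pi)\le\frac e2\lambda\chi^2(\pi\|\tilde\pi)$.

Since $aN\ge2$, we have $K\le\frac32aN$. The $K$ bounds on $\chi^2$ therefore sum to at most $18N/n^2$. By composition, the sequence of pairs $(j,Y)$ has $D_\lambda\le25\lambda N/n^2\le\epsilon/2$. Also $\lambda-1\ge2\log(1/\delta)/\epsilon$, so this sequence is $(\epsilon,\delta)$-DP. The KL bound follows from $\mathrm{KL}\le\chi^2$ and the chain rule. The iterates are functions of these pairs. $\square$

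## C Proof of Utility Guarantees

Since $w^0$ minimizes $\psi$, we have $F(w^0)-F^\star\le G\|w^0-w^\star\|$. Under strong convexity this implies $\|w^0-w^\star\|\le2G/\mu$. If $A=\emptyset$, then $G^2\le2\Phi$ by Lemma 4.1, so $w^0$ satisfies both bounds of Theorem 4.3.

Assume from now on that $A\ne\emptyset$. Put

$$
V=65JK\Phi,\quad\beta=\sqrt{V/K},\quad r_k=\mathbb E\|w^k-w^\star\|^2,\quad\mathcal E_k=\mathbb E[F(w^k)-F^\star].
$$

We need two lemmas, both proved in Appendix C.3.

**Lemma C.1.** Conditionally on $w^k$, a step makes at most one query in expectation, and

$$
\mathbb E\|v^k\|^2\le64JK\Phi,\qquad\|\mathbb Ev^k-\nabla f(w^k)\|^2\le3J\Phi .
$$

**Lemma C.2 (Descent Lemma).** $\displaystyle\mathcal E_{k+1}\le\frac{r_k-r_{k+1}}{2\gamma_k}+\gamma_kV+\beta\sqrt{r_k}$.

The cost bound of Theorem 4.3 follows from Lemma C.1 and $K\le\frac32bhN$.

### C.1 Convex Case

The step size is $\gamma=R/\sqrt{KV}$, so $\gamma K\beta=R$. Let $\bar r=\max_{k\le K}r_k$. Summing Lemma C.2 over any initial segment and using $\mathcal E_k\ge0$ gives $\bar r\le3R^2+2R\sqrt{\bar r}$. Hence $\sqrt{\bar r}\le3R$. Summing over all steps now gives

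$$
\frac1K\sum_{k=1}^K\mathcal E_k\le\frac{R^2}{2\gamma K}+\gamma V+3\beta R=\frac92R\sqrt{65J\Phi}\le37R\sqrt{J\Phi}.
$$

Convexity of $F$ completes the proof. $\square$

### C.2 Strongly Convex Case

We have $\frac12\mathcal E_{k+1}\ge\frac\mu4r_{k+1}$ and $\beta\sqrt{r_k}\le\frac\mu8r_k+2\beta^2/\mu$. Lemma C.2 then gives

$$
\frac12\mathcal E_{k+1}\le\frac\mu{16}\big[(k+3)r_k-(k+5)r_{k+1}\big]+\frac{8V}{\mu(k+1)}+\frac{2V}{\mu K}.
$$

Multiply by $k+4$, which is at most $4(k+1)$, and sum over $0\le k<K$. The first term telescopes to at most $\frac34\mu r_0\le3G^2/\mu\le KV/\mu$, where we used $G^2\le2N\Phi\le K\Phi$. The second term sums to at most $32KV/\mu$. The total weight is at least $K^2/2$. By convexity,

$$
\mathbb E[F(w_{\rm priv})-F^\star]\le2\Big(\frac{66V}{\mu K}+\frac{2V}{\mu K}\Big)=\frac{8840J\Phi}\mu.\qquad\square
$$

### C.3 Proof of Auxiliary Lemmas

**Proof of Lemma C.1.** We use the notation of Appendix B. Put $s_j=\frac1n\sum_ix_{ij}^2$, so that $\sum_jp_js_j\le1$.

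Rounding $x$ produces a variable with second moment $|x\,y(x)|$. If $|y(x)|=y_1$, this equals $2\sqrt h\,b|x|\le b(h+x^2)$. Otherwise it is at most $bx^2$. The values $\pm y_1$ are never rare, because $m_j\nu(y_1)\ge\frac{9b}2\cdot\frac1{4b}>1$. At coordinate $j$ we therefore have

$$
\sum_yy^2q_y\le b(h+s_j),\qquad\sum_{y\text{ rare}}y^2q_y\le bs_j.\tag{4}
$$

*Cost.* A rare value satisfies $m_j\le y^2/a$. By (4), the expected number of probes is

$$
\frac12\sum_jp_j\Big(1+m_j\sum_{y\text{ rare}}q_y\Big)\le\frac12\Big(1+\frac ba\Big)\le1.
$$

*Second moment.* By (3) and (4), $\mathbb EY^2\le Ja+b(h+1)/2\le2Ja$. Hence $\mathbb E\|v^k\|^2\le8JaH^2=64JaN\Phi\le64JK\Phi$.

*Bias.* Let $j\in A$. We have $\partial_jf(w^k)=Hp_j\sum_yyq_y$. Since $\nu$ is symmetric, $\mathbb Ev^k_j=Hp_j\sum_yy\phi_y(q_y)$. Cauchy–Schwarz, (4) and the inequality $q(1-q)^{2m}\le1/(2m)$ give

$$
(\partial_jf(w^k)-\mathbb Ev_j^k)^2=H^2p_j^2\Big(\sum_{y\text{ rare}}yq_y(1-q_y)^{m_j}\Big)^2\le H^2p_j^2\,bs_j\frac J{m_j}\le J\Phi\,p_js_j .
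$$

These terms sum to at most $J\Phi$. Since $\nabla f(w^k)\in\mathcal G$, Lemma 4.1 shows that the coordinates outside $A$ add at most $2\Phi$. $\square$

**Proof of Lemma C.2.** Let $s=\|w^{k+1}-w^k\|$. The proximal subproblem is strongly convex, so

$$
\psi(w^{k+1})-\psi(w^\star)+\langle v^k,w^{k+1}-w^\star\rangle\le\frac{\|w^k-w^\star\|^2-\|w^{k+1}-w^\star\|^2-s^2}{2\gamma_k}.
$$

Convexity and the gradient bound give

$$
\begin{aligned}
f(w^{k+1})-f(w^\star)&\le Gs+\langle\nabla f(w^k),w^k-w^\star\rangle\\
&\le(G+\|v^k\|)s+\langle v^k,w^{k+1}-w^\star\rangle+\langle\nabla f(w^k)-v^k,w^k-w^\star\rangle .
\end{aligned}
$$

Add the two inequalities, use $(G+\|v^k\|)s-s^2/(2\gamma_k)\le\gamma_k(G^2+\|v^k\|^2)$, and take expectations. By Lemma C.1 and $G^2\le K\Phi$, we have $G^2+\mathbb E\|v^k\|^2\le V$. By the same lemma, the last inner product has expectation at most $\sqrt{3J\Phi r_k}\le\beta\sqrt{r_k}$. $\square$

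## D Proof of the Lower Bounds

For $g\in\mathcal G$ with $g\ge0$ and for $t\in[0,1]^d$, define the problem $\mathcal P(g,t)$ by $\mathcal X=[-1,1]^d$, $w^0=0$ and

$$
\ell(w;z)=-\sum_jg_jz_jw_j,\qquad\psi(w)=\begin{cases}\frac\mu2\|w\|^2&\text{if }\mu|w_j|\le g_jt_j\text{ for all }j,\\+\infty&\text{otherwise.}\end{cases}
$$

This problem satisfies our assumptions and is $\mu$-strongly convex. Put $\|x\|_g^2=\sum_jg_j^2x_j^2$ and $\Gamma=\|t\|_g^2$. Every feasible point has norm at most $\sqrt\Gamma/\mu$.

It suffices to find $g$ and $t$, independent of $\mu$, for which $\Gamma=\Omega(\Phi(Q))$ and the error is $\Omega(\Gamma/\mu)$. The convex bound then follows by taking $\mu=\sqrt\Gamma/R$.

We may assume that the output is feasible. We write it as $\hat w_j=g_j\hat\theta_j/\mu$ with $|\hat\theta_j|\le t_j$, and set $\hat\theta_j=0$ when $g_j=0$.

### D.1 Many Light Coordinates

The first argument is a weighted form of the fingerprinting lemma (Bun et al., 2017).

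**Lemma D.1.** Let $N=72Q$, let $p$ attain $\Phi_g(N)$, and set $t_j=(1+Np_j)^{-1/2}$, so that $\Gamma=\Phi_g(N)$. On some dataset for $\mathcal P(g,t)$, an algorithm from either class of Theorem 4.4 has expected error at least $(\Gamma/24-\|g\|^2/n)/\mu$.

*Proof.* Draw independent $\theta_j$ uniformly from $[-t_j,t_j]$. Given $\theta$, draw independent entries $z_{ij}\in\{\pm1\}$ with means $\theta_j$. Integration by parts and differentiation of the likelihood give

$$
\mathbb E[\theta_j\hat\theta_j]=\mathbb E\Big[\frac{t_j^2-\theta_j^2}2\,\frac{\partial}{\partial\theta_j}\mathbb E[\hat\theta_j\mid\theta]\Big]=\mathbb E\Big[\frac{t_j^2-\theta_j^2}{2(1-\theta_j^2)}\,\hat\theta_j\sum_i(z_{ij}-\theta_j)\Big].
$$

Consequently $\mathcal C:=\sum_jg_j^2\mathbb E[\theta_j\hat\theta_j]=\sum_i\mathbb ET_i$, where

$$
T_i=\langle u,z_i-\theta\rangle,\qquad u_j=g_j^2\hat\theta_j\frac{t_j^2-\theta_j^2}{2(1-\theta_j^2)},\qquad|u_j|\le\frac{g_j^2t_j^3}2 .
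$$

By optimality of $p$, the maximum $\omega=\max_jg_j^2t_j^4$ is attained at every $j$ with $p_j>0$. Hence $N\omega=\sum_jNp_jg_j^2t_j^4\le\Gamma$. It follows that $\|u\|\le\frac12\sqrt{\omega\Gamma}\le\sigma:=\Gamma/(2\sqrt N)$. Also $|T_i|\le2\|u\|_1\le\Gamma$.

We claim that $\mathcal C\le\Gamma/12$. Define $\tilde T_i$ like $T_i$, except that the algorithm is run with $z_i$ replaced by $0$. Given $\theta$, its output is then independent of $z_i$. Thus $\tilde T_i$ is centered and has variance at most $\sigma^2$. Hoeffding's lemma gives $\mathbb Ee^{s\tilde T_i}\le e^{s^2\sigma^2/2}$.

- *KL privacy.* The Donsker–Varadhan inequality gives $s\,\mathbb ET_i\le\rho+s^2\sigma^2/2$ for all $s>0$. Hence $\mathcal C\le n\sigma\sqrt{2\rho}=\Gamma/12$.
- *Approximate DP.* Apply the privacy inequality to the positive and negative parts of $T_i$. Since $\mathbb E\tilde T_i^+=\mathbb E\tilde T_i^-\le\sigma/2$, we get $\mathbb ET_i\le\sigma\sinh\epsilon+2\delta\Gamma$. Now $N\ge360n^2\epsilon^2$, $\sinh\epsilon\le1.2\epsilon$ and $\delta\le1/(50n)$ give $\mathcal C\le0.032\Gamma+0.04\Gamma<\Gamma/12$.
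- *Few queries.* A query reveals at most one entry $z_{ij}$. Given $\theta$, the algorithm's coins and its answers, each unread entry still has mean $\theta_j$. Thus $\mathcal C=\mathbb E\langle u,\xi\rangle$, where $\xi$ is the sum of $(z_{ij}-\theta_j)e_j$ over the distinct entries read. In the order of reading, these terms are martingale differences with conditional second moment at most one. Hence $\mathbb E\|\xi\|^2\le Q$ and $\mathcal C\le\sigma\sqrt Q\le\Gamma/12$.

The claim gives $\mathbb E\|\hat\theta-\theta\|_g^2\ge\Gamma/3-2\mathcal C\ge\Gamma/6$. Let $\bar z$ be the sample mean. Comparing $\hat w$ with the feasible point $(g_j\theta_j/\mu)_j$, we obtain

$$
\mu(F(\hat w)-F^\star)\ge\frac12\|\hat\theta-\theta\|_g^2-\|\bar z-\theta\|_g\|\hat\theta-\theta\|_g\ge\frac14\|\hat\theta-\theta\|_g^2-\|\bar z-\theta\|_g^2 .
$$

Finally, $\mathbb E\|\bar z-\theta\|_g^2\le\|g\|^2/n$. $\square$

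### D.2 Few Heavy Coordinates

The term $\|g\|^2/n$ comes from sampling. We avoid it by constructing datasets whose mean is prescribed exactly. The proof uses a Hammersley–Chapman–Robbins argument, a tool that Nikolov and Tang (2024) applied to unbiased private estimators.

**Lemma D.2.** In case (a), let $m\le\sqrt Q/5$ be a power of two. Pad $g$ with zeros if $d<m$, and suppose $\Lambda_0=\sum_{j\le m}g_j>0$. There is a vector $t$ with $3\Lambda_0^2/Q\le\Gamma\le6\Lambda_0^2/Q$ such that every algorithm in the class has expected error at least $\Gamma/(192\mu)$ on some dataset for $\mathcal P(g,t)$.

*Proof.* **Neighboring outputs.** Write $\mathrm{Hel}^2(\pi,\tilde\pi)=\int(\sqrt\pi-\sqrt{\tilde\pi})^2$. We first check that the outputs on neighboring datasets satisfy $\mathrm{Hel}^2\le\rho$. Under KL privacy this follows from $\mathrm{Hel}^2\le\mathrm{KL}$. Under approximate DP, comparing both densities with $\min\{\pi,e^\epsilon\tilde\pi\}$ gives

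$$
(\sqrt\pi-\sqrt{\tilde\pi})^2\le2(\pi-e^\epsilon\tilde\pi)_++\epsilon^2\pi/2\qquad\text{on }\{\pi\ge\tilde\pi\}.
$$

Together with the symmetric bound, this yields $\mathrm{Hel}^2\le4\delta+\epsilon^2\le\rho$.

**Prior.** Set $t_j^{-2}=\frac Q6(g_j/\Lambda_0+1/m)$ for $j\le m$, and $t_j=0$ for $j>m$. Then

$$
\sum_{j\le m}t_j^{-2}=Q/3,\qquad\|t\|^2\le6m^2/Q\le1/4,\qquad\Gamma\le6\Lambda_0^2/Q.
$$

Cauchy–Schwarz gives $\Gamma\ge3\Lambda_0^2/Q$.

Draw $\theta\in\prod_{j\le m}[-t_j,t_j]$ with density $\varphi(\theta)=\prod_jt_j^{-1}\cos^2(\uppi\theta_j/(2t_j))$, where $\uppi=3.14\ldots$ The function $\sqrt\varphi$, extended by zero, is Lipschitz. Its partial derivatives are orthogonal in $L^2$ and have squared norms $\uppi^2/(4t_j^2)\le3/t_j^2$. For $v\in\{\pm1/n\}^m$ we therefore have

$$
\mathrm{Hel}^2(\varphi,\varphi(\cdot+v))\le\int\langle v,\nabla\sqrt\varphi\rangle^2\le Q/n^2=\rho .
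$$

**Dataset.** Let $Z_1,\dots,Z_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix, and expand $n\theta=\sum_r\alpha_rZ_r$. By orthogonality, $\|\alpha\|_1\le\sqrt m\|\alpha\|=n\|\theta\|\le n/2$.

For each $r$, take one sample $(\alpha_r-\lfloor\alpha_r\rfloor)Z_r$ and $|\lfloor\alpha_r\rfloor|$ copies of $\operatorname{sign}(\lfloor\alpha_r\rfloor)Z_r$. This uses at most $n/2+2m\le n$ samples. Fill the remaining places with zero vectors and order the samples uniformly at random. Truncate the samples, or pad them with zeros, to length $d$.

The mean agrees with $\theta$ on the first $\min\{m,d\}$ coordinates, and all other coordinates of a feasible point vanish. Hence $F(\hat w)-F^\star=\|\hat\theta-\theta\|_g^2/(2\mu)$, with the sum taken over $j\le m$.

**Shift.** Let $\pi_\theta$ be the law of $\hat\theta$ given $\theta$, and let $v=Z_r/n$. Replacing $\theta$ by $\theta+v$ increases $\alpha_r$ by one and leaves the other coefficients unchanged. If both points lie in the support of $\varphi$, the two multisets of samples differ in one element, so their random orderings can be coupled as neighbors. Joint convexity gives $\mathrm{Hel}^2(\pi_\theta,\pi_{\theta+v})\le\rho$. The squared Hellinger distance between the laws of $(\theta,\hat\theta)$ and $(\theta-v,\hat\theta)$ is therefore

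$$
\mathrm{Hel}^2(\varphi,\varphi(\cdot+v))+\int\sqrt{\varphi(\theta)\varphi(\theta+v)}\,\mathrm{Hel}^2(\pi_\theta,\pi_{\theta+v})\,d\theta\le2\rho .
$$

Put $X_r=\sum_{j\le m}g_jZ_{rj}(\hat\theta_j-\theta_j)$ and $s=\Lambda_0/n$. By data processing, the laws of $X_r$ and $X_r+s$ have $\mathrm{Hel}^2\le2\rho$. Integrate $x-\mathbb EX_r-s/2$ against their difference and apply Cauchy–Schwarz. This gives

$$
s^2\le2\rho\,(4\operatorname{Var}X_r+s^2).
$$

Since $\rho\le1/4$, we obtain $\mathbb EX_r^2\ge s^2/(16\rho)=\Lambda_0^2/(16Q)\ge\Gamma/96$. Orthogonality gives $\frac1m\sum_rX_r^2=\|\hat\theta-\theta\|_g^2$, and the lemma follows. $\square$

### D.3 Proof of Theorem 4.4

Let $N=72Q$. By Lemma 3.3 there is $g\in\mathcal G$ with $g\ge0$ and $\Phi_g(N)=\Phi(N)\ge\Phi(Q)/72$.

**Part (b).** Take $C=48\cdot72$. Then $\|g\|^2/n\le\Phi(N)/48$, and Lemma D.1 gives error at least $\Gamma/(48\mu)$ with $\Gamma=\Phi(N)$.

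**Part (a).** We may assume $Q\ge25$. Otherwise we first raise $\rho$ to $25/n^2$, which enlarges the class of algorithms and decreases $\Phi(Q)$ by a factor of at most $26$.

Relabel the coordinates so that $g$ is nonincreasing. Choose a power of two $m\in[\sqrt Q/10,\sqrt Q/5]$. Let $g'$ be $g$ with its first $m$ entries set to zero. Put

$$
\Lambda_0=\sum_{j\le m}g_j,\qquad\Xi=\Lambda_0^2/Q,\qquad\Phi'=\Phi_{g'}(N),
$$

and let $p$ attain $\Phi'$. Mixing $p$ equally with the distribution proportional to $(g_j)_{j\le m}$ shows that

$$
\Phi(N)\le2\Lambda_0^2/N+2\Phi'\le\Xi+2\Phi'.\tag{5}
$$

Next we bound $\|g'\|^2/n$. Coordinates with $Np_j\le n/96$ satisfy $1+Np_j\le n/48$, so together they contribute at most $\Phi'/48$. There are at most $96N/n$ other coordinates, and each has $(g_j')^2\le\Lambda_0^2/m^2\le100\,\Xi$. Since $N\le18n^2$,

$$
\|g'\|^2/n\le\Phi'/48+C_0\Xi,\qquad C_0=96\cdot18\cdot100 .
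$$

If $C_0\Xi\le\Phi'/96$, apply Lemma D.1 to $g'$. The error is at least $\Gamma/(96\mu)$ with $\Gamma=\Phi'$, and $\Phi'=\Omega(\Phi(Q))$ by (5).

Otherwise (5) gives $\Xi=\Omega(\Phi(Q))$, and Lemma D.2 gives error at least $\Gamma/(192\mu)$ with $\Gamma\ge3\Xi$. $\square$
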